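\documentclass[oneside,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Statistical Depth Without Transforms: An Elementary Proof That $h$-Depth Characterises Probability Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistical depth has the characterisation property if different probability measures always have different depth functions. Wynne and Nagy obtained the first functional depths with this property from the theorem that squared exponential and inverse multi-quadric kernels on a separable Hilbert space, composed with any continuous injection, are characteristic. This article proves that theorem in full generality by integrating the exponential series term by term. No uniqueness theorem for Fourier or Laplace transforms is used, nor the Stone--Weierstrass theorem, a reduction to finite dimensions, or a result on images of Borel sets.
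\end{abstract}

\section{Introduction: The Characterisation Problem for Functional Depth}

In functional data analysis each observation is a curve, usually modelled as a point of a Hilbert space $\calX$ such as $L^2([0,1])$. Such a space has no Lebesgue measure, so a distribution on it cannot be summarised by an ordinary density. One substitute is a \emph{statistical depth}, a function $x\mapsto D(x;P)$ that scores the centrality of $x$ for a member $P$ of the set $\calP(\calX)$ of Borel probability measures. The following depth is due to Cuevas, Febrero and Fraiman \cite{CFF06}.

\begin{definition}\label{def:depth}
Let $\kappa\colon[0,\infty)\to[0,\infty)$ be continuous and non-increasing, positive at zero and vanishing at infinity. The \emph{$h$-depth} associated with $P\in\calP(\calX)$ is the function
\[
D_\kappa(x;P)=\int_\calX\kappa(\norm{x-y})\,dP(y),\qquad x\in\calX.
\]
For $\kappa(r)=e^{-r^2/2}$ it is called the \emph{Gauss $h$-depth}.
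\end{definition}

A basic question is whether this summary determines $P$. Wynne and Nagy \cite{WN21} answered it by recognising many $h$-depths as \emph{kernel mean embeddings}. That identification is immediate from the definitions. The substance of the answer is \cite[Theorem~11]{WN21}, which says that the embeddings given by two families of kernels are injective. It is quoted there from Wynne and Duncan \cite{WD20}. Other proofs were found by Guella \cite{Gue20} and by Ziegel, Ginsbourger and D\"umbgen \cite{ZGD22}. Each passes through a general uniqueness or approximation theorem.

The purpose of this paper is to prove the result directly, from two observations. If a signed measure integrates to zero all Gaussian functions of one bandwidth, then it does so for every bandwidth. Gaussian functions of small bandwidth, in turn, produce the indicator of any open set through an explicit formula. Both observations come from the exponential series.

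Section~\ref{sec:KME} fixes the kernels. Section~\ref{sec:char} contains the theorem, its proof and a comparison with earlier proofs. Section~\ref{sec:depth} returns to depth, and Section~\ref{sec:conclusion} concludes.

\section{Kernel Mean Embeddings and Gaussian Mixtures}\label{sec:KME}

In this section and the next, $\calX$ may be any complete separable metric space, $\calY$ is a real separable Hilbert space, and $T\colon\calX\to\calY$ is a continuous map, not necessarily linear. A \emph{kernel} is a symmetric function $k\colon\calX\times\calX\to\bbR$ for which every matrix $(k(x_i,x_j))_{i,j=1}^n$ is positive semi-definite.

\begin{definition}
For a bounded measurable kernel $k$, the \emph{kernel mean embedding} of $P\in\calP(\calX)$ is the function $\Phi_kP(x)=\int_\calX k(x,y)\,dP(y)$. The kernel is \emph{characteristic} if $\Phi_k$ is injective on $\calP(\calX)$.
\end{definition}

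One usually regards $\Phi_kP$ as an element of the reproducing kernel Hilbert space of $k$. Equality in that space is pointwise equality of functions, so we shall not need it. We consider functions of the form
\begin{equation}\label{eq:mixture}
k(x,y)=\int_{[0,\infty)}e^{-t\norm{T(x)-T(y)}^2}\,d\mu(t),
\end{equation}
where $\mu$ is a finite Borel measure with $\mu((0,\infty))>0$.

\begin{example}\label{ex:kernels}
Both families in \cite[Theorem~11]{WN21} have this form. The \emph{squared exponential} (SE-$T$) kernel $e^{-\norm{T(x)-T(y)}^2/2}$ corresponds to $\mu=\delta_{1/2}$. The \emph{inverse multi-quadric} (IMQ-$T$) kernel $(1+\norm{T(x)-T(y)}^2)^{-1/2}$ corresponds to $d\mu(t)=(\pi t)^{-1/2}e^{-t}\,dt$, because $\int_0^\infty(\pi t)^{-1/2}e^{-bt}\,dt=b^{-1/2}$ for $b>0$.
\end{example}

\smallskip\noindent\textbf{Prerequisites.} Besides dominated convergence and Fubini's theorem, the proof uses one textbook fact, Ulam's theorem \cite[Theorem~7.1.4]{Dud02}: if $P$ is a finite Borel measure on a complete separable metric space, then $P(B)=\sup\{P(K)\colon K\subseteq B\text{ compact}\}$ for every Borel set $B$. Its only role is to pass from $\calY$ back to $\calX$.

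\section{Characterising Probability Measures Using the Exponential Series}\label{sec:char}

Fix a finite signed Borel measure $\sigma$ on $\calY$, and for $t\geq0$ put
\[
E(t)=\int_\calY\int_\calY e^{-t\norm{x-y}^2}\,d\sigma(x)\,d\sigma(y).
\]
When $\sigma$ is a difference of two probability measures, this is their squared maximum mean discrepancy for a Gaussian kernel. By a \emph{bump of rate $s>0$} we mean a function
\begin{equation}\label{eq:bump}
f(y)=\exp\bigl(c+\langle v,y\rangle-s\norm{y}^2\bigr),\qquad c\in\bbR,\ v\in\calY.
\end{equation}
Equivalently, $f$ is a positive multiple of $e^{-s\norm{y-a}^2}$ for some $a\in\calY$. Bumps are bounded, and a product of bumps is a bump.

\subsection{From One Bandwidth to All}

The first lemma starts from the expansion of the Gaussian kernel into monomials. This expansion is standard, see Steinwart \cite{Ste01} for $\bbR^d$, and \cite{CS10} and \cite[Theorem~2]{WD20} for Hilbert spaces. Here it serves to change the bandwidth.

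\begin{lemma}\label{lem:bandwidth}
We have $E(t)\geq0$ for all $t\geq0$. If $E(t)=0$ for some $t>0$, then $\int f\,d\sigma=0$ for every bump $f$, whatever its rate.
\end{lemma}

\begin{proof}
Let $y_1,y_2,\dots$ be the coordinates of $y$ in an orthonormal basis. For a finite sequence of indices $I=(i_1,\dots,i_n)$, of length $\abs{I}=n\geq0$, let $y_I=y_{i_1}\cdots y_{i_n}$. With $w(y)=e^{-t\norm{y}^2}$,
\[
e^{-t\norm{x-y}^2}=w(x)w(y)\,e^{2t\sum_ix_iy_i}
=\sum_I\frac{(2t)^{\abs{I}}}{\abs{I}!}\,x_Iw(x)\,y_Iw(y).
\]
The absolute values of the terms add up to $w(x)w(y)e^{2t\sum_i\abs{x_iy_i}}\leq1$. We may therefore integrate term by term, which gives
\begin{equation}\label{eq:squares}
E(t)=\sum_I\frac{(2t)^{\abs{I}}}{\abs{I}!}\left(\int_\calY y_Iw(y)\,d\sigma(y)\right)^2\geq0.
\end{equation}

Now suppose $t>0$ and $E(t)=0$, so that every integral in \eqref{eq:squares} vanishes. Write a bump \eqref{eq:bump} of rate $s<2t$ as
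\[
f(y)=e^c\,w(y)\exp\Bigl(\sum_iv_iy_i+(t-s)\sum_iy_i^2\Bigr).
\]
Expanding the last exponential expresses $f$ as a countable sum of constant multiples of the functions $y_Iw(y)$. The absolute values of the terms add up to at most
\[
\exp\bigl(c+\norm{v}\,\norm{y}-(t-\abs{t-s})\norm{y}^2\bigr),
\]
which is bounded in $y$ since $\abs{t-s}<t$. Integrating term by term gives $\int f\,d\sigma=0$.

This applies to $f(y)=e^{-(3t/2)\norm{x-y}^2}$ for each $x$, so $E(3t/2)=0$. We can thus replace $t$ by $3t/2$ as often as we wish, and every rate $s$ is eventually covered.
\end{proof}

\subsection{From Bumps to Open Sets}

In $\bbR^d$ one could now let the bandwidth tend to zero and use Gaussian densities as an approximate identity. Without Lebesgue measure we use a double exponential instead. The device is adapted from Phragm\'en's treatment of the Laplace transform \cite{Phr04}, in which $1-\exp(-e^{nu})$ approximates a step function of the real variable $u$.

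\begin{lemma}\label{lem:open}
If $\int f\,d\sigma=0$ for every bump $f$, then $\sigma(U)=0$ for every open set $U\subseteq\calY$.
\end{lemma}

\begin{proof}
By separability, a non-empty open set $U$ is the union of a sequence of open balls, with centres $a_j$ and radii $r_j$. Put
\[
g_n(y)=\frac1{n^2}\sum_{j=1}^n\exp\Bigl(n\bigl(r_j^2-\norm{y-a_j}^2\bigr)\Bigr).
\]
If $y\in U$, then $r_j^2-\norm{y-a_j}^2>0$ for some $j$, and $g_n(y)\to\infty$. If $y\notin U$, then no exponent is positive, and $g_n(y)\leq1/n$. Hence the functions
\begin{equation}\label{eq:indicator}
1-e^{-g_n}=\sum_{m=1}^\infty\frac{(-1)^{m+1}}{m!}\,g_n^m
\end{equation}
take values in $[0,1]$ and converge pointwise to the indicator of $U$. Each $g_n^m$ is a finite sum of bumps, and for fixed $n$ the series converges uniformly because $g_n$ is bounded. So \eqref{eq:indicator} has $\sigma$-integral zero, and dominated convergence gives $\sigma(U)=0$.
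\end{proof}

\subsection{The Characterisation Theorem}

For $\calX$ a real separable Hilbert space, the last assertion below is \cite[Theorem~11]{WN21}. The extension to general mixtures and finite measures is also known \cite{Gue20,ZGD22}, and takes no extra work.

\begin{theorem}\label{thm:main}
Let $\calX$ be a complete separable metric space, $\calY$ a real separable Hilbert space, and $T\colon\calX\to\calY$ a continuous injection. Let $k$ be given by \eqref{eq:mixture}, with $\mu$ finite and $\mu((0,\infty))>0$. Then for all finite Borel measures $P,Q$ on $\calX$,
\begin{equation}\label{eq:energy}
\int_\calX\int_\calX k(x,y)\,d(P-Q)(x)\,d(P-Q)(y)\geq0,
\end{equation}
with equality only if $P=Q$. Consequently $k$ is a characteristic kernel. In particular, this holds for the SE-$T$ and IMQ-$T$ kernels.
\end{theorem}

\begin{proof}
Take $\sigma=(P-Q)\circ T^{-1}$. By Fubini's theorem the left side of \eqref{eq:energy} equals $\int E(t)\,d\mu(t)$, and $E\geq0$ by Lemma~\ref{lem:bandwidth}. If this integral is zero, then $E(t)=0$ for some $t>0$. By Lemmas~\ref{lem:bandwidth} and~\ref{lem:open}, $\sigma$ then vanishes on all open sets, including $\calY$, and hence on all closed sets. For compact $K\subseteq\calX$ the set $T(K)$ is compact, and $T^{-1}(T(K))=K$ by injectivity. Thus
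\[
P(K)-Q(K)=\sigma(T(K))=0,
\]
and $P=Q$ by Ulam's theorem.

Finitely supported $P,Q$ in \eqref{eq:energy} show that $k$ is a kernel. If $\Phi_kP=\Phi_kQ$, then integrating $\Phi_kP-\Phi_kQ$ against $P-Q$ gives equality in \eqref{eq:energy}, so $P=Q$. The last assertion follows from Example~\ref{ex:kernels}.
\end{proof}

\begin{remark}
The same argument covers injections $T$ that are only Borel measurable, a case considered in \cite{ZGD22}. By Lusin's theorem \cite[Theorem~7.5.2]{Dud02} and Ulam's theorem, for each Borel set $B$ and $\varepsilon>0$ there is a compact $K\subseteq B$ such that $(P+Q)(B\setminus K)<\varepsilon$ and the restriction of $T$ to $K$ is continuous. Then $T(K)$ is compact, so equality in \eqref{eq:energy} again gives $P(K)=Q(K)$, and $\abs{P(B)-Q(B)}<\varepsilon$.
\end{remark}

\smallskip\noindent\textbf{Comparison with earlier proofs.} Wynne and Duncan \cite{WD20} begin with kernels that are Fourier transforms of Gaussian measures with full support. The identity operator is not the covariance of such a measure in infinite dimensions, so they reach the SE-$I$ kernel by a limiting argument. Guella \cite{Gue20} avoids Fourier analysis by working with an algebra of functions and a Stone--Weierstrass theorem for integrable functions. Lemma~\ref{lem:open} also exploits closure under products, but the formula \eqref{eq:indicator} makes a density theorem unnecessary.

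The simplest earlier proof that we know of is that of Ziegel, Ginsbourger and D\"umbgen \cite[Theorem~3.1]{ZGD22}. Henze and Jim\'enez-Gamero \cite[Theorem~2.1]{HJG26} recently followed the same route. It observes that the Gaussian embedding of $P$ is, up to a positive factor, the moment generating function of $e^{-\norm{y}^2/2}dP(y)$. To obtain Theorem~\ref{thm:main} in this way one needs four inputs.
\begin{enumerate}
\item[(i)] Positive definiteness of the Gaussian kernel and the embedding into its Hilbert space. These are needed for mixtures, and to pass from equality of embeddings on $T(\calX)$ to equality on $\calY$.
\item[(ii)] The uniqueness theorem for moment generating functions on $\bbR^d$. This is quoted, and it already contains the finite-dimensional Gaussian case. Its usual proof combines analytic continuation with Fourier uniqueness.
\item[(iii)] A limit over finite-dimensional projections.
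\item[(iv)] A way to undo $T$. In \cite{ZGD22} this is the theorem that Borel injections send Borel sets to Borel sets.
\end{enumerate}
In the proof above, \eqref{eq:squares} is just the usual computation behind positive definiteness in (i). The rest of the two lemmas replaces both (ii) and (iii), and compactness of $T(K)$ replaces (iv). For a reader who grants (i) and (ii) and wants only the SE-$I$ kernel, the argument of \cite{ZGD22} is also very short. The gain here is that the whole theorem has a short proof with none of these inputs assumed. We retain the Gaussian weight used in \cite{ZGD22}, and the use of mixtures and image measures from \cite{WD20,ZGD22}.

\section{Consequences for Functional Depth}\label{sec:depth}

Let $\calX$ again be a real separable Hilbert space. The identifications of depths with embeddings in the next two examples are those of \cite[Section~3]{WN21}. We verify them directly, so that the characterisation property follows from Theorem~\ref{thm:main}.

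\begin{example}\label{ex:hdepth}
Suppose that the function $\kappa$ in Definition~\ref{def:depth} has the form
\begin{equation}\label{eq:kappa}
\kappa(r)=\int_{[0,\infty)}e^{-tr^2}\,d\mu(t)
\end{equation}
for a finite Borel measure $\mu$. Since $\kappa$ is not constant, $\mu((0,\infty))>0$. Then $D_\kappa(\cdot\,;P)=\Phi_kP$ for the kernel \eqref{eq:mixture} with $T$ the identity, and so the $h$-depth determines $P$. This includes the Gauss $h$-depth at any fixed bandwidth.
\end{example}

Schoenberg \cite{Sch38} proved that if $\calX$ is infinite-dimensional, $\kappa$ is continuous and $\kappa(\norm{x-y})$ is a kernel, then $\kappa$ has the form \eqref{eq:kappa}. In infinite dimensions, Example~\ref{ex:hdepth} therefore covers every $h$-depth that arises from a kernel.

\begin{example}
Let $\kappa$ be as in Example~\ref{ex:hdepth}, and let $N_C$ be a centred Gaussian measure on $\calX$ with injective covariance operator $C$. Averaging one-dimensional $h$-depths over directions, in the spirit of \cite{CFF07}, gives the \emph{functional projection depth}
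\[
D_I(x;P)=\int_\calX\int_\calX\kappa\bigl(\abs{\langle x-y,v\rangle}\bigr)\,dN_C(v)\,dP(y).
\]
Under $N_C$, the variable $\langle x-y,v\rangle$ has the law of $Z\norm{C^{1/2}(x-y)}$ with $Z$ standard normal. The inner integral is therefore of the form \eqref{eq:mixture} with $T=C^{1/2}$, the mixing measure being the image of $\mu\otimes N(0,1)$ under $(t,z)\mapsto tz^2$. This measure charges $(0,\infty)$, and $C^{1/2}$ is continuous and injective. Hence $D_I(\cdot\,;P)$ determines $P$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have proved that the SE-$T$ and IMQ-$T$ kernels are characteristic, and hence that the corresponding depths determine probability measures, by expanding the exponential function three times. The first expansion writes the discrepancy as a sum of squares, the second changes the bandwidth, and the third recovers open sets. The argument is the same in finite and infinite dimensions. The other results of \cite{WN21}, namely the spectral criterion for characteristic kernels, the asymptotics of sample depths and the links to testing, do not depend on this theorem and have not been revisited.

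\end{document}
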